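\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathsf{M}}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Sharp Information Inequalities for Submodular Functions under Sampling without Replacement, and Two Combinatorial Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fractional inequalities of Madiman and Tetali (2010) bound the value of a submodular function on its ground set by its values on smaller sets. Jakhar, Kurri, Chillara, and Prabhakaran (2026) gave convex-functional versions of them, following work of Sason (2022) on averages over all subsets of a given size. We extend the theorem of Jakhar \emph{et al.} to ground sets drawn from a finite population by uniform, possibly stratified, sampling without replacement. First, for every fractional partition, in both the strong and the weak form, we compare exponential means of normalized submodular values up to an explicit additive constant. The constant is optimal when the convex function is the identity, already for entropy. A deterministic sample gives back the theorem of Jakhar \emph{et al.} Second, for $1\le j<k<N$ and $p,q>0$, we show that the mean of order $q$ over the $k$-subsets of an $N$-set is always at most the mean of order $p$ over its $j$-subsets if and only if $p/q\ge \log(1-j/N)/\log(1-k/N)$. Sason's theorem gives this for $p/q\ge1$. Finally, we obtain a Loomis--Whitney-type inequality with the same optimal exponents, and we solve a weighted clique problem for uniform hypergraphs. A special case of the latter proves a conjecture of Ai, Chen, Ku\v{z}elka, and Wang (2026).
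\end{abstract}

\section{Introduction}

Submodularity of a set function means that an element contributes less to a set than it does to any subset of that set~\cite{Fujishige05}. Joint entropy has this property, as do matroid ranks, graph cuts, and logarithms of principal minors of a positive definite matrix. An inequality proved from submodularity alone therefore applies at once to random variables, graphs, and matrices.

Two such inequalities are those of Han~\cite{Han78} and Shearer~\cite{ChungGFS86}. Madiman and Tetali~\cite{MadimanT10} extended them to arbitrary fractional partitions, in a weak form and in a strong form with conditioning. Sason~\cite{Sason22} showed that, for submodular $f$ vanishing on the empty set and increasing convex $g$, the average of $g(f(S)/k)$ over all $k$-subsets $S$ is non-increasing in $k$. For entropy and exponential $g$, this goes back to Dembo, Cover, and Thomas~\cite{DemboCT91}. Jakhar, Kurri, Chillara, and Prabhakaran~\cite{JKCP26a} joined the two lines of work by proving convex-functional forms of the Madiman--Tetali inequalities. They later studied conditional strengthenings~\cite{JKCP26b} and equality conditions~\cite{JKCP26c} for the underlying linear bounds.

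In \cite{Sason22,JKCP26a}, the convex function enters through Jensen's inequality, so the same function appears on both sides. However, a normalized value on a large random set is bounded by an average of many values on its subsets, and averaging reduces fluctuations. One can therefore hope to use a more convex function on the side of the larger set. Inequalities of this kind are called hypercontractive, and they are dual to contraction inequalities for relative entropy~\cite{AhlswedeG76,CarlenC09}.

For the passage from $k$-subsets to $j$-subsets of an $N$-set, Cryan, Guo, and Mousa~\cite{CryanGM21} proved contraction by the factor $j/k$, and Caputo and Salez~\cite{CaputoS24} improved this slightly. The exact factor for $k=N-1$ follows from work of Bristiel and Caputo~\cite{BristielC24}. Recently, Ai, Chen, Ku\v{z}elka, and Wang~\cite{AiCKW26} proved the product inequality corresponding to $j/k$; see also the weighted Maclaurin inequality in \cite{Maclaurin26}. They conjectured the version corresponding to $\log(1-j/N)/\log(1-k/N)$. Our method is closest to the entropy proof of Lov\'asz's form of the Kruskal--Katona theorem by Chao and Yu~\cite{ChaoY24}, whose key lemma we sharpen.

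This paper contains the following results.
\begin{itemize}[leftmargin=*]
\item We extend \cite[Theorem~2]{JKCP26a} to exponential means over a stratified uniform sample (Theorem~\ref{thm:main}). The result covers all fractional partitions, the strong and weak forms, and the upper and lower bounds. Its additive constant is optimal for $g(x)=x$, and we determine when it vanishes. The proof rests on an exact entropy inequality for exchangeable samples (Theorem~\ref{thm:entropy}).
\item We find all pairs of positive exponents for which the exponential case of Sason's monotonicity theorem holds (Corollary~\ref{cor:han}). For non-decreasing $f$ and a single stratum, we also obtain a gain for a class of convex functions that includes $x^\alpha$ with $1<\alpha<2$ (Theorem~\ref{thm:gap}).
\item We compare power means of the sizes of coordinate projections of a finite point set, with optimal exponents (Theorem~\ref{thm:LW}). We also show that a weighted clique count in a uniform hypergraph is maximized by a uniformly weighted clique (Theorem~\ref{thm:clique}). This proves the conjecture in \cite[Remark~2]{AiCKW26}.
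\end{itemize}

\section{Preliminaries}
\textit{Notation}: We write $[i:j]=\{i,\dots,j\}$ and $[x]^+=\max\{x,0\}$. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. For nonempty $S\subseteq[1:n]$, put ${<}S=\{i\in[1:n]:i<\min S\}$, ${>}S=\{i\in[1:n]:i>\max S\}$, and $S^{\mathrm c}=[1:n]\setminus S$. The symbol $\F$ stands for a finite family of nonempty subsets of $[1:n]$, possibly with repeated members.

\begin{definition}[Submodular Function]
A function $f:2^V\to\R$ on a finite set $V$ is submodular if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B\subseteq V$.
\end{definition}
We put $f(A|C)=f(A\cup C)-f(C)$. Submodularity gives $f(A|C')\le f(A|C)$ whenever $C\subseteq C'\subseteq V\setminus A$. We call $f$ an \emph{entropy function} if $f(A)=H(X_A)$ for some finite-valued random variables $(X_v)_{v\in V}$.

\begin{definition}[Fractional Partition]
A map $\gamma:\F\to\R_+$ is a fractional partition if $\sum_{S\in\F:\,i\in S}\gamma(S)=1$ for each $i\in[1:n]$. Its normalized weights are $w_S=\gamma(S)|S|/n$.
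\end{definition}
Summing the defining identities over $i$ shows that $\sum_{S\in\F}w_S=1$.

\begin{definition}[Stratified Sample]\label{def:sample}
Let $V_1,\dots,V_r$ partition a finite set $V$, and let $K_1,\dots,K_r$ partition $[1:n]$. Put $N_a=|V_a|$ and $n_a=|K_a|$, and assume $1\le n_a\le N_a$. Let $\Omega$ be the set of injections $[1:n]\to V$ that map each $K_a$ into the stratum $V_a$. A stratified sample is a uniformly random $\sigma\in\Omega$. We write $\sigma S$ for the image of $S$, and $T=\sigma[1:n]$.
\end{definition}
For $r=1$, this is ordinary sampling of $n$ items from $N=|V|$ without replacement.

\begin{definition}[Exponential Mean]
For a finite-valued real random variable $Z$ and $p\ne0$, let $\M_p[Z]=\frac1p\log\E e^{pZ}$.
\end{definition}
The mean $\M_p[Z]$ is non-decreasing in $p$, and strictly increasing unless $Z$ is constant. If $Z$ is defined on a finite probability space with measure $\mu$ and $p>0$, the Gibbs variational principle states that
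\begin{align}\label{eq:gibbs}
\M_p[Z]=\max_\nu\Big\{\E_\nu Z-\frac1pD(\nu\|\mu)\Big\},
\end{align}
with the maximum attained at $\nu\propto e^{pZ}\mu$.

We use the first of the following two results and extend the second.

\begin{theorem}[{\cite[Theorem~I]{MadimanT10}}]\label{thm:MT}
If $f:2^{[1:n]}\to\R$ is submodular, $f(\emptyset)=0$, and $\gamma$ is a fractional partition, then
\begin{align}
\sum_{S\in\F}\gamma(S)f(S\,|\,S^{\mathrm c}\setminus{>}S)\le f([1:n])\le\sum_{S\in\F}\gamma(S)f(S\,|\,{<}S).
\end{align}
\end{theorem}

\begin{theorem}[{\cite[Theorem~2]{JKCP26a}}]\label{thm:JKCP}
Let $f$ and $\gamma$ be as in Theorem~\ref{thm:MT}, and let $g:\R\to\R$ be non-decreasing. Then
\begin{align}
g\Big(\frac{f([1:n])}{n}\Big)&\le\sum_{S\in\F}w_S\,g\Big(\frac{f(S\,|\,{<}S)}{|S|}\Big)&&\text{for convex }g,\label{eq:JU}\\
g\Big(\frac{f([1:n])}{n}\Big)&\ge\sum_{S\in\F}w_S\,g\Big(\frac{f(S\,|\,S^{\mathrm c}\setminus{>}S)}{|S|}\Big)&&\text{for concave }g.\label{eq:JL}
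\end{align}
\end{theorem}
These are the strong forms. The weak forms have $f(S)$ in the upper bound and $f(S|S^{\mathrm c})$ in the lower bound.

\section{Sharp Information Inequalities under Sampling}
For integers $0\le s\le k<u$ with $k\ge1$, define
\begin{align}
\ell(u,s)=\log\frac{u}{u-s},\qquad \eta_u(s,k)=\frac{\ell(u,s)}{\ell(u,k)}=\frac{\log(1-s/u)}{\log(1-k/u)}.
\end{align}
Lemma~\ref{lem:eta} in Appendix~\ref{app:lemmas} shows that $\eta_u(s,k)\le s/k$, strictly so when $0<s<k$.

Fix a stratified sample $\sigma$, a fractional partition $\gamma$ on $\F$, and an exponent $q>0$. For each $S\in\F$, fix an exponent $p_S>0$ and a set $C_S\subseteq S^{\mathrm c}$, and put $B_S=S\cup C_S$. Define
\begin{align}\label{eq:Delta}
\Delta=\sum_{a=1}^r\ \sum_{u=n_a+1}^{N_a}\bigg[\sum_{S\in\F}\frac{w_S}{p_S}\,\ell\big(u,|B_S\cap K_a|\big)-\frac1q\,\ell(u,n_a)\bigg]^+ .
\end{align}

\begin{theorem}\label{thm:main}
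In this setting, let $f:2^V\to\R$ be submodular with $f(\emptyset)=0$, and let $g:\R\to\R$ be non-decreasing.
\begin{enumerate}[leftmargin=*]
\item If $g$ is convex and $C_S\subseteq{<}S$ for all $S\in\F$, then
\begin{align}\label{eq:upper}
g\bigg(\M_q\Big[\frac{f(T)}{n}\Big]-\Delta\bigg)\le\sum_{S\in\F}w_S\,g\bigg(\M_{p_S}\Big[\frac{f(\sigma S\,|\,\sigma C_S)}{|S|}\Big]\bigg).
\end{align}
\item If $g$ is concave and $C_S\subseteq{>}S$ for all $S\in\F$, then
\begin{align}\label{eq:lower}
g\bigg(\M_{-q}\Big[\frac{f(T\,|\,V\setminus T)}{n}\Big]+\Delta\bigg)\ge\sum_{S\in\F}w_S\,g\bigg(\M_{-p_S}\Big[\frac{f(\sigma S\,|\,V\setminus\sigma B_S)}{|S|}\Big]\bigg).
\end{align}
\item For $g(x)=x$, each of \eqref{eq:upper} and \eqref{eq:lower} fails for some entropy function $f$ if $\Delta$ is replaced by a smaller number.
\item We have $\Delta=0$ if and only if
\begin{align}\label{eq:region}
\sum_{S\in\F}\frac{w_S}{p_S}\,\eta_{N_a}\big(|B_S\cap K_a|,n_a\big)\le\frac1q\qquad\text{for every $a$ with $n_a<N_a$.}
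\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
Take $V=[1:n]$ and $V_a=K_a=\{a\}$ for $a\in[1:n]$. Then $\sigma$ is the identity and $\Delta=0$. The choices $C_S={<}S$ and $C_S={>}S$ give exactly \eqref{eq:JU} and \eqref{eq:JL}, and $C_S=\emptyset$ gives the weak forms. Thus Theorem~\ref{thm:JKCP} is the case of a deterministic sample. The new content of Theorem~\ref{thm:main} concerns random samples, which include the subset averages of \cite{Sason22,DemboCT91}.
\end{remark}

\begin{remark}
Applying \eqref{eq:JU} with $g(x)=e^{qx}$ to each outcome of $\sigma$ and averaging gives \eqref{eq:upper} for this $g$ with all $p_S=q$. Using $g(x)=x$ and H\"older's inequality reaches the exponents with $\sum_Sw_S/p_S\le1/q$. Condition \eqref{eq:region} multiplies each term of this sum by a factor of at most $|B_S\cap K_a|/n_a$. By part 3), no other positive exponents work for all $f$ and $g$ without an additive constant.
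\end{remark}

\begin{example}
Let $X_1,\dots,X_4$ be finite-valued, and let $I,J,K$ be distinct indices drawn uniformly from $[1:4]$. Take $n=3$, $\gamma=1/2$ on the three pairs, and $C_S={<}S$. Since $\eta_4(2,3)=1/2$ and $\eta_4(3,3)=1$, the inequality
\begin{align*}
\M_q\Big[\frac{H(X_I,X_J,X_K)}3\Big]\le\frac23\,\M_p\Big[\frac{H(X_I,X_J)}2\Big]+\frac13\,\M_{p'}\Big[\frac{H(X_J,X_K|X_I)}2\Big]
\end{align*}
with $p,p',q>0$ holds for all joint distributions if and only if $1/p+1/p'\le3/q$. Here each entropy is evaluated at fixed indices. H\"older's inequality requires $2/p+1/p'\le3/q$.
\end{example}

The constant $\Delta$ comes from an entropy inequality. Call a distribution $\nu$ on $\Omega$ \emph{exchangeable} if $\nu(\sigma\circ\pi)=\nu(\sigma)$ for every permutation $\pi$ of $[1:n]$ that preserves each $K_a$. For $B\subseteq[1:n]$, let $D_B(\nu)$ be the relative entropy of the law of the restriction $\sigma|_B$ under $\nu$, with respect to its law under the uniform distribution.

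\begin{theorem}\label{thm:entropy}
Let $(B_i)$ be finitely many subsets of $[1:n]$, and let $\lambda_i,\lambda\ge0$. Every exchangeable distribution $\nu$ on $\Omega$ satisfies
\begin{align}\label{eq:entropy}
\sum_i\lambda_iD_{B_i}(\nu)-\lambda D_{[1:n]}(\nu)\le\sum_{a=1}^r\ \sum_{u=n_a+1}^{N_a}\Big[\sum_i\lambda_i\ell\big(u,|B_i\cap K_a|\big)-\lambda\,\ell(u,n_a)\Big]^+.
\end{align}
For some $U\subseteq V$, equality holds for the uniform distribution $\nu_U$ on the samples with $T\subseteq U$.
\end{theorem}

\begin{remark}
Let $1\le j<k<N$, and let $\mu_s$ be uniform on the $s$-subsets of $[1:N]$. Let $\nu_k$ be the law of any random $k$-subset, and let $\nu_j$ be the law of a uniformly chosen $j$-subset of it. Listing the $k$-subset in uniformly random order gives an exchangeable sample. Since $\eta_u(j,k)$ is non-decreasing in $u$ (Lemma~\ref{lem:eta}), \eqref{eq:entropy} yields
\begin{align}\label{eq:sdpi}
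D(\nu_j\|\mu_j)\le\eta_N(j,k)\,D(\nu_k\|\mu_k).
\end{align}
Equality holds when $\nu_k$ is uniform on the $k$-subsets of $[1:N-1]$. Hence $\eta_N(j,k)$ is the exact value of the contraction factor bounded in \cite{CryanGM21} and \cite[Theorem~5]{CaputoS24}.
\end{remark}

\begin{proof}[Proof Sketch of Theorems~\ref{thm:main} and \ref{thm:entropy}]
Consider one stratum, and let $h_t$ be the entropy of $\sigma(t)$ given the earlier draws. Chao and Yu~\cite{ChaoY24} write $h_t=\log y_t$ and show that $y_{t+1}\le y_t-1$. We prove that this remains true when $\log$ is replaced by its piecewise linear interpolation at the integers. The left side of \eqref{eq:entropy} is then bounded by a piecewise linear function of one real parameter. Its maximum lies at an integer, which is the size of $U$. The chain rule handles several strata.

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:MT} and \ref{thm:entropy} by the usual duality argument based on \eqref{eq:gibbs}~\cite{AhlswedeG76,CarlenC09}. Complete proofs are in Appendices~\ref{app:lemmas}--\ref{app:main}.
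\end{proof}

We next specialize to the families considered by Sason. For $f:2^{[1:N]}\to\R$, let
\begin{align}
t_k(p)=\frac1p\log\bigg(\binom Nk^{-1}\sum_{|A|=k}e^{pf(A)/k}\bigg).
\end{align}

\begin{corollary}\label{cor:han}
Let $1\le j<k<N$ and $p,q>0$. Then $t_k(q)\le t_j(p)$ for every submodular $f$ with $f(\emptyset)=0$ if and only if $p/q\ge\eta_N(j,k)$. In particular, for every such $f$ and every $\lambda>0$, the sequence $t_k\big(\lambda\log\frac{N}{N-k}\big)$, $k\in[1:N-1]$, is non-increasing.
\end{corollary}

\begin{remark}
For the family of all $j$-subsets and $g(x)=e^{px}$, the weak form of Theorem~\ref{thm:JKCP} gives $f([1:N])/N\le t_j(p)$. Sason's result~\cite[Theorem~1]{Sason22} raises this lower bound to $t_k(p)$. Corollary~\ref{cor:han} raises it again:
\begin{align}
\frac{f([1:N])}N\le t_k(p)\le t_k\Big(\frac{kp}{j}\Big)\le t_k\Big(\frac{p}{\eta_N(j,k)}\Big)\le t_j(p).
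\end{align}
The third term is the bound obtainable from \cite{CryanGM21} or \cite{AiCKW26} together with Han's inequality. The two middle inequalities are strict unless $f$ is constant on $k$-subsets. Taking $f$ to be differential entropy (assumed finite) sharpens the entropy power monotonicity of \cite{DemboCT91} in the same way.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:han}]
In Theorem~\ref{thm:main}, take one stratum $[1:N]$ and $n=k$. Let $\F$ consist of the $j$-subsets of $[1:k]$, with $\gamma(S)=1/\binom{k-1}{j-1}$, $C_S=\emptyset$, and $p_S=p$. For $g(x)=x$, \eqref{eq:upper} reads $t_k(q)\le t_j(p)+\Delta$. The assertion follows from parts 3) and 4).
\end{proof}

Sampling also gives a gain for some convex functions other than exponentials. For $t>0$ and $x\ge0$, let $\phi_t(x)=(x+t)\log(1+x/t)-x$. This function is nonnegative, non-decreasing, and convex.

\begin{theorem}\label{thm:gap}
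Let $r=1$, $n<N=|V|$, and $C_S\subseteq{<}S$ for all $S\in\F$. Let $f:2^V\to\R$ be submodular and non-decreasing with $f(\emptyset)=0$, and put $Z_S=f(\sigma S\,|\,\sigma C_S)/|S|$. Suppose that $g(x)=\int\phi_t(x)\rho(dt)$ is finite for all $x\ge0$, where $\rho$ is a positive measure on $(0,\infty)$. Then
\begin{align}\label{eq:gap}
\E\, g\Big(\frac{f(T)}n\Big)\le\sum_{S\in\F}w_S\Big(\kappa_S\,\E g(Z_S)+(1-\kappa_S)\,g(\E Z_S)\Big),\qquad\kappa_S=\frac{\log(N/n)}{\log(N/|B_S|)}.
\end{align}
\end{theorem}

\begin{remark}\label{rem:gap}
Averaging \eqref{eq:JU} gives the weaker bound with $\kappa_S$ replaced by $1$. The admissible functions include $g(x)=x^\alpha$ for $1<\alpha<2$. If $g=\phi_1$, all members of $\F$ have equal size, and all $C_S$ are empty, then the common value of $\kappa_S$ cannot be lowered. We do not claim that it is optimal for each individual $g$. Theorem~\ref{thm:gap} and these facts are proved in Appendix~\ref{app:gap}.
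\end{remark}

\section{Two Combinatorial Problems}
The proof of \eqref{eq:upper} uses submodularity only through one inequality for each outcome of the sample. It therefore also applies to two counting problems in which the relevant set function need not be submodular.

\subsection{A Loomis--Whitney-Type Inequality with Optimal Exponents}
For a nonempty finite set $P\subset\R^N$ and $A\subseteq[1:N]$, let $P_A$ be the projection of $P$ onto the coordinates in $A$. The Loomis--Whitney inequality~\cite{LoomisW49} and its extensions~\cite{ChungGFS86,Sason22} bound $|P|$ by a product of projection sizes. The next theorem compares the projections of two different dimensions.

\begin{theorem}\label{thm:LW}
Let $1\le j<k<N$ and $p,q>0$. The inequality
\begin{align}\label{eq:LW}
\bigg(\binom Nk^{-1}\sum_{|A|=k}|P_A|^{q/k}\bigg)^{1/q}\le\bigg(\binom Nj^{-1}\sum_{|A|=j}|P_A|^{p/j}\bigg)^{1/p}
\end{align}
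holds for every nonempty finite $P\subset\R^N$ if and only if $p/q\ge\eta_N(j,k)$.
\end{theorem}
The proof is in Appendix~\ref{app:comb}.

\begin{example}
For $N=4$, $j=2$, $k=q=3$, and $p=3/2$, we obtain
\begin{align}
\frac14\sum_{|A|=3}|P_A|\le\bigg(\frac16\sum_{|A|=2}|P_A|^{3/4}\bigg)^2.
\end{align}
For $P=[1:16]^3\times\{0\}$, the left side is $1216$ and the right side is $1296$. The Loomis--Whitney and Jensen inequalities allow $p=3$, which gives the bound $2080$. The ratio $p/q=j/k$ allows $p=2$, which gives about $1586$.
\end{example}

\subsection{An Extremal Problem for Weighted Hypergraphs}
Distribute a unit of weight among the edges of the complete $j$-uniform hypergraph on $[1:N]$. Score each $k$-vertex clique by a fixed positive power of the geometric mean of its edge weights. We ask for the largest total score.

\begin{theorem}\label{thm:clique}
Let $1\le j<k\le N$ and $\theta>0$. For all nonnegative weights $x_e$ on the $j$-subsets $e$ of $[1:N]$,
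\begin{align}\label{eq:clique}
\sum_{|A|=k}\ \prod_{e\subseteq A}x_e^{\theta/\binom kj}\le\bigg(\max_{m\in[k:N]}\frac{\binom mk}{\binom mj^{\theta}}\bigg)\Big(\sum_ex_e\Big)^{\theta}.
\end{align}
Equality holds when the weight is spread evenly over a clique whose order is a maximizing $m$. If $k<N$, then $m=N$ is a maximizer if and only if $\theta\le1/\eta_N(j,k)$.
\end{theorem}

\begin{remark}
For $k<N$ and $\theta=1/\eta_N(j,k)$, \eqref{eq:clique} becomes
\begin{align}
\binom Nk^{-1}\sum_{|A|=k}\ \prod_{e\subseteq A}x_e^{\theta/\binom kj}\le\bigg(\binom Nj^{-1}\sum_ex_e\bigg)^{\theta}.
\end{align}
This is the inequality conjectured in \cite[Remark~2]{AiCKW26}; the exponent proved there is $\theta=k/j$. For $j=1$, it compares an elementary symmetric mean with a power mean. That question is older (the three-variable case is usually attributed to Kuczma), and we claim no novelty for it. For graphs, with $\theta$ a multiple of $\binom k2$, the optimization problem was studied by Cox and Martin~\cite{CoxM22}.
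\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:clique}]
The logarithm of the geometric mean on a clique is the average of $\log x_e$ over its edges. This identity takes the place of Theorem~\ref{thm:MT} in the proof of \eqref{eq:upper}, with $p_S=1$ and $q=\theta$. Appendix~\ref{app:comb} gives the details.
\end{proof}

\begin{example}
Let $j=2$, $k=3$, and $\theta=2$. For $m\ge3$, the bound $\binom m3/\binom m2^2\le1/9$ is equivalent to $(m-3)(m-4)\ge0$. Hence every graph with nonnegative edge weights satisfies
\begin{align}
\sum_{\text{triangles }\{u,v,z\}}(x_{uv}x_{vz}x_{zu})^{2/3}\le\frac19\Big(\sum_ex_e\Big)^2.
\end{align}
Both $K_3$ and $K_4$ with equal weights attain equality. Allowing real $m\in(3,4)$ would give a larger constant, which shows why the proof must take integrality into account.
\end{example}

\appendices

\section{Three Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:eta}
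\begin{enumerate}[leftmargin=*]
\item The ratio $\eta_u(s,k)$ is non-decreasing in $u>k$. It is at most $s/k$, strictly so when $0<s<k$.
\item Let $1\le k\le N$, $s_i\in[0:k]$, and $\lambda_i,\lambda\ge0$. For $u>k$, put $b(u)=\sum_i\lambda_i\ell(u,s_i)-\lambda\ell(u,k)$. Then
\begin{align}\label{eq:maxform}
\max_{m\in[k:N]}\bigg\{\sum_i\lambda_i\log\frac{\binom N{s_i}}{\binom m{s_i}}-\lambda\log\frac{\binom Nk}{\binom mk}\bigg\}=\sum_{u=k+1}^N[b(u)]^+.
\end{align}
If $k<N$, this quantity is zero if and only if $\sum_i\lambda_i\eta_N(s_i,k)\le\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=\ell(u,k)>0$, which decreases in $u$. Then $\ell(u,s)=\varphi(y)$, where
\[
\varphi(y)=-\log\Big(1-\frac sk+\frac sk\,e^{-y}\Big).
\]
The function $\varphi$ is concave, strictly so when $0<s<k$, and it satisfies $\varphi(0)=0$ and $\varphi'(0)=s/k$. Hence $\varphi(y)/y$ is non-increasing in $y$ and obeys the stated bound. This proves part 1).

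Since $\binom us/\binom{u-1}s=u/(u-s)$, the expression in braces equals $\sum_{u=m+1}^Nb(u)$. The sign of $b(u)$ is that of $\sum_i\lambda_i\eta_u(s_i,k)-\lambda$, which is non-decreasing in $u$. So the indices with $b(u)>0$ form a possibly empty final segment of $[k+1:N]$. Both assertions of part 2) follow.
\end{proof}

The next proof uses the standard reduction to equal variables; see, e.g., \cite{Cirtoaje07}.

\begin{lemma}\label{lem:flat}
For $0<p<1$, $N\ge2$, and $x_1,\dots,x_N\ge0$,
\begin{align}
\sum_{u\ne v}x_ux_v\le\Big(\max_{m\in[2:N]}\frac{m(m-1)}{m^{2/p}}\Big)\Big(\sum_ux_u^p\Big)^{2/p},
\end{align}
where the sum on the left is over ordered pairs.
\end{lemma}

\begin{proof}
Write $s=\sum_ux_u$, $Q=s^2-\sum_ux_u^2$, and $W=\sum_ux_u^p$. The ratio $R=Q/W^{2/p}$ is continuous and scale invariant on the nonzero nonnegative vectors, so it attains a maximum. Fix a maximizer $x$. Since $R(x)>0$, at least two coordinates are positive. It suffices to show that all positive coordinates are equal.

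Differentiating $\log R$ in a positive coordinate gives
\begin{align}\label{eq:stat}
x_u^{1-p}(s-x_u)=Q/W.
\end{align}
The function $t\mapsto t^{1-p}(s-t)$ has derivative $t^{-p}\big((1-p)(s-t)-t\big)$, so it strictly increases and then strictly decreases on $(0,s)$. The positive coordinates therefore take at most two values. Suppose that they take two. After scaling, these are $\xi\in(0,1)$ and $1$, and
\begin{align}\label{eq:leftbranch}
(1-p)(s-\xi)>\xi.
\end{align}

First suppose that $\xi$ occurs at least twice. Replace two occurrences by $\xi+\varepsilon$ and $\xi-\varepsilon$. Then $Q$ decreases by $2\varepsilon^2$, and $W$ decreases by $p(1-p)\xi^{p-2}\varepsilon^2+O(\varepsilon^4)$. By \eqref{eq:stat}, the change in $\log R$ is
\[
\frac{2\varepsilon^2}{Q}\Big(\frac{(1-p)(s-\xi)}{\xi}-1\Big)+O(\varepsilon^4).
\]
By \eqref{eq:leftbranch}, this is positive for small $\varepsilon\ne0$, contradicting maximality.

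So the positive coordinates are one $\xi$ and $m\ge1$ ones. Replacing $\xi$ by $t\in(0,1]$ gives
\[
\log R=\log\big(m(2t+m-1)\big)-\frac2p\log(t^p+m).
\]
The derivative in $t$ has the sign of $\chi(t)=mt^{1-p}-t-(m-1)$. We have $\chi(1)=0$, and $\chi(\xi)=0$ by maximality. Since $\chi$ is strictly concave, it is positive on $(\xi,1)$. Thus $R$ is larger at $t=1$ than at $t=\xi$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $X,Y$ be finite-valued random variables such that $X\ne Y$ almost surely and $(X,Y)$ has the same law as $(Y,X)$. For every integer $m\ge2$,
\begin{align}\label{eq:pair}
H(Y|X)\le\log(m-1)+\beta_m\big(H(X)-\log m\big),\qquad\beta_m=\frac{\log\frac m{m-1}}{\log\frac{m+1}m}.
\end{align}
\end{lemma}

\begin{proof}
Since $\beta_m>1$, the number $p=2/(1+\beta_m)$ lies in $(0,1)$. Put $x_u=P_X(u)^{1/p}$. Then $\sum_ux_u^p=1$ and $\E\log(x_Xx_Y)=-(1+\beta_m)H(X)$. Jensen's inequality and Lemma~\ref{lem:flat} give
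\begin{align*}
H(Y|X)-\beta_mH(X)=\E\log\frac{x_Xx_Y}{P_{XY}(X,Y)}\le\log\sum_{u\ne v}x_ux_v\le\sup_{i\in\{2,3,\dots\}}\big\{\log(i-1)-\beta_m\log i\big\}.
\end{align*}
The function $t\mapsto\log(t-1)-\beta_m\log t$ strictly increases and then strictly decreases on $(1,\infty)$. By the choice of $\beta_m$, it takes equal values at $m$ and $m+1$. Its maximum over the integers is therefore attained at $m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

\emph{One stratum.} Let $r=1$ and $N=|V|$. Draw $\sigma$ from $\nu$, and put
\[
h_t=H\big(\sigma(t)\,|\,\sigma(1),\dots,\sigma(t-1)\big),\qquad t\in[1:n].
\]
For $t<n$, conditionally on any outcome of the first $t-1$ draws, the pair $(\sigma(t),\sigma(t+1))$ satisfies the hypotheses of Lemma~\ref{lem:pair}. Averaging \eqref{eq:pair} over these outcomes gives
\begin{align}\label{eq:step}
h_{t+1}\le\log(m-1)+\beta_m(h_t-\log m)\qquad\text{for all integers }m\ge2.
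\end{align}

Let $L:[1,\infty)\to[0,\infty)$ agree with $\log$ at the positive integers and be affine between consecutive integers. It is an increasing bijection, so we may write $h_t=L(y_t)$ with $y_t\ge1$. Let $t<n$. Since $h_{t+1}\ge0$, \eqref{eq:step} with $m=2$ shows that $y_t\ge2$. Now take $m=\lfloor y_t\rfloor$. Then $h_t-\log m=(y_t-m)\log\frac{m+1}m$, so \eqref{eq:step} becomes
\[
L(y_{t+1})\le\log(m-1)+(y_t-m)\log\frac m{m-1}=L(y_t-1).
\]
Thus $y_{t+1}\le y_t-1$. Also $y_1\le N$, because $h_1\le\log N$. The numbers $z_t=y_t+t-1$ therefore satisfy
\begin{align}\label{eq:z}
N\ge z_1\ge z_2\ge\dots\ge z_n\ge n.
\end{align}

By exchangeability and the chain rule, $D_B(\nu)=\sum_{t=1}^{|B|}\big(\log(N-t+1)-h_t\big)$. Hence the left side of \eqref{eq:entropy} equals
\begin{align}\label{eq:ct}
\sum_{t=1}^nc_t\big(\log(N-t+1)-L(z_t-t+1)\big),\qquad c_t=-\lambda+\sum_{i:\,|B_i|\ge t}\lambda_i.
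\end{align}
The sequence $(c_t)$ is non-increasing. Let $\tau$ be the first index with $c_\tau<0$, or $\tau=n$ if there is none. For $t<\tau$ we have $c_t\ge0$ and $z_t\ge z_\tau$. For $t>\tau$ we have $c_t<0$ and $z_t\le z_\tau$. So $c_tL(z_t-t+1)\ge c_tL(z_\tau-t+1)$ for every $t$, and the sum in \eqref{eq:ct} is at most $G(z_\tau)$, where
\[
G(z)=\sum_{t=1}^nc_t\big(\log(N-t+1)-L(z-t+1)\big),\qquad n\le z\le N.
\]
The function $G$ is affine between consecutive integers, so it attains its maximum at an integer $m\in[n:N]$. Since
\[
\sum_{t=1}^s\log\frac{N-t+1}{m-t+1}=\log\frac{\binom Ns}{\binom ms},
\]
the value $G(m)$ is the expression in braces in \eqref{eq:maxform}, with $k=n$ and $s_i=|B_i|$. Lemma~\ref{lem:eta} now gives \eqref{eq:entropy}.

\emph{Several strata.} Let $\nu^{(a)}$ be the conditional law of $\sigma|_{K_a}$ given $\sigma|_{K_1\cup\dots\cup K_{a-1}}$. It is an exchangeable distribution on the injections $K_a\to V_a$. By the chain rule, and since conditioning reduces entropy,
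\[
H(\sigma|_B)\ge\sum_{a=1}^rH\big(\sigma|_{B\cap K_a}\,\big|\,\sigma|_{K_1\cup\dots\cup K_{a-1}}\big),
\]
with equality for $B=[1:n]$. Under the uniform distribution, the restrictions $\sigma|_{B\cap K_a}$ are independent and uniform. It follows that
\[
D_B(\nu)\le\sum_{a=1}^r\E_\nu D_{B\cap K_a}(\nu^{(a)}),
\]
again with equality for $B=[1:n]$. Apply the one-stratum bound to each $\nu^{(a)}$, take expectations, and sum over $a$. This proves \eqref{eq:entropy}.

\emph{Equality.} If $|U\cap V_a|=m_a\in[n_a:N_a]$ for each $a$, then $\nu_U$ is exchangeable and
\begin{align}\label{eq:DU}
D_B(\nu_U)=\sum_{a=1}^r\log\frac{\binom{N_a}{|B\cap K_a|}}{\binom{m_a}{|B\cap K_a|}}=-\log\Pr(\sigma B\subseteq U),
\end{align}
where the probability refers to the uniform sample. Choosing each $m_a$ to be a maximizer in \eqref{eq:maxform} for its stratum gives equality in \eqref{eq:entropy}.\hfill$\square$

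\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:dual}
In the setting of \eqref{eq:Delta}, let $Z$ be a real function of the set $T$, and let $Z_S$ be a real function of $\sigma|_{B_S}$ for each $S\in\F$. If $Z\le\sum_Sw_SZ_S$ on $\Omega$, then
\begin{align}\label{eq:dual}
\M_q[Z]\le\sum_{S\in\F}w_S\M_{p_S}[Z_S]+\Delta.
\end{align}
\end{lemma}

\begin{proof}
Let $\nu\propto e^{qZ}$ on $\Omega$. It is exchangeable because $Z$ depends only on $T$. We have
\begin{align}
\M_q[Z]&=\E_\nu Z-\frac1qD_{[1:n]}(\nu)\label{eq:d1}\\
&\le\sum_Sw_S\E_\nu Z_S-\frac1qD_{[1:n]}(\nu)\nonumber\\
&\le\sum_Sw_S\M_{p_S}[Z_S]+\sum_S\frac{w_S}{p_S}D_{B_S}(\nu)-\frac1qD_{[1:n]}(\nu).\label{eq:d2}
\end{align}
Here \eqref{eq:d1} is the equality case of \eqref{eq:gibbs}, and \eqref{eq:d2} is \eqref{eq:gibbs} applied to the law of $\sigma|_{B_S}$. By Theorem~\ref{thm:entropy}, the relative entropy terms in \eqref{eq:d2} add up to at most $\Delta$.
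\end{proof}

\emph{Proof of Part 1).} Put $Z=f(T)/n$ and $Z_S=f(\sigma S\,|\,\sigma C_S)/|S|$. For each injection $\sigma$, the function $A\mapsto f(\sigma A)$ is submodular on $[1:n]$ and vanishes at $\emptyset$. Theorem~\ref{thm:MT} and $C_S\subseteq{<}S$ give
\begin{align}\label{eq:pointwise}
Z\le\sum_{S\in\F}w_SZ_S\qquad\text{on }\Omega.
\end{align}
Lemma~\ref{lem:dual} yields \eqref{eq:upper} for $g(x)=x$. The general case follows from the monotonicity and convexity of $g$, since $\sum_Sw_S=1$.

\emph{Proof of Part 2).} The function $\tilde f(A)=f(V\setminus A)-f(V)$ is submodular and vanishes at $\emptyset$. For disjoint $A,C\subseteq V$,
\[
\tilde f(A|C)=-f\big(A\,|\,V\setminus(A\cup C)\big).
\]
Reversing the order of $[1:n]$ exchanges ${<}S$ and ${>}S$, and does not affect $\Delta$. So part 1), with $g(x)=x$, applies to $\tilde f$ and the sets $C_S\subseteq{>}S$. Since $\M_p[-Y]=-\M_{-p}[Y]$, the resulting inequality is \eqref{eq:lower} for $g(x)=x$. Monotonicity and concavity give the general case.

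\emph{Proof of Part 3).} Let $U$ give equality in Theorem~\ref{thm:entropy} for the sets $B_S$, the coefficients $w_S/p_S$, and $\lambda=1/q$. Put $\psi(A)=|A|\,|A\setminus U|$. Let $A\ne\emptyset$ and $C$ be disjoint. If $A\cup C\subseteq U$, then $\psi(A|C)=0$. Otherwise,
\[
\psi(A|C)\ge\big(|A\cup C|-|C|\big)\,|(A\cup C)\setminus U|\ge|A|.
\]
Define $Z$ and $Z_S$ as in part 1) for the function $-t\psi$, where $t>0$. Then $Z_S=0$ if $\sigma B_S\subseteq U$, and $Z_S\le-t$ otherwise. The same holds for $Z$, with $[1:n]$ in place of $B_S$. By \eqref{eq:DU},
\begin{align}\label{eq:limit}
\lim_{t\to\infty}\Big(\M_q[Z]-\sum_Sw_S\M_{p_S}[Z_S]\Big)=\sum_S\frac{w_S}{p_S}D_{B_S}(\nu_U)-\frac1qD_{[1:n]}(\nu_U)=\Delta.
\end{align}
This computation holds for any sets $C_S\subseteq S^{\mathrm c}$.

It remains to realize it with entropy functions. Any nonnegative combination of the functions $A\mapsto\mathbf 1\{A\cap J\ne\emptyset\}$, $J\subseteq V$, is an entropy function. Indeed, take independent variables $W_J$ whose entropies are the coefficients, and let $X_v=(W_J)_{J\ni v}$. Define
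\[
h(A)=\sum_{u\in V}\sum_{v\in V\setminus U}\mathbf 1\{A\cap\{u,v\}\ne\emptyset\}.
\]
Inclusion--exclusion gives $h(A)=|V\setminus U|\,|A|+|V|\,|A\setminus U|-\psi(A)$. Hence
\[
f_t(A):=t\big(2|V|\,|A|-\psi(A)\big)=t\big(h(A)+|U|\,|A|+|V|\,|A\cap U|\big)
\]
is an entropy function. Passing from $-t\psi$ to $f_t$ adds the same constant to $Z$ and to every $Z_S$, which leaves \eqref{eq:limit} unchanged. So $\Delta$ is optimal in \eqref{eq:upper}.

For \eqref{eq:lower}, take the entropy function $f=th$. Since $h(V)-h(V\setminus A)=\psi(A)$, we have $\tilde f=-t\psi$, and \eqref{eq:limit} applies again.

\emph{Proof of Part 4).} Each stratum contributes a nonnegative amount to \eqref{eq:Delta}, and contributes zero if $n_a=N_a$. The last assertion of Lemma~\ref{lem:eta}, applied to the remaining strata, gives \eqref{eq:region}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gap} and Details of Remark~\ref{rem:gap}}\label{app:gap}
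We transfer \eqref{eq:sdpi} to $g$ through its integral representation, a classical device for contraction coefficients~\cite{ChoiRS94}. For a nonnegative random variable $Y$, write $\Ent(Y)=\E[Y\log Y]-(\E Y)\log\E Y$.

Let $1\le s<n$, and let $y$ be a positive function on the $s$-subsets of $V$. For an $n$-subset $T$, let $\bar y(T)$ be the average of $y$ over the $s$-subsets of $T$. We claim that, under the uniform distributions,
\begin{align}\label{eq:up}
\Ent(\bar y)\le\frac{\log(N/n)}{\log(N/s)}\Ent(y).
\end{align}
By homogeneity, assume $\E y=1$. Choose an $s$-set $A$ with probability $y(A)/\binom Ns$, and then a uniform $n$-set $T'\supseteq A$. The law of $T'$ has density $\bar y$ with respect to the uniform law. Moreover, $V\setminus T'$ is a uniform $(N-n)$-subset of $V\setminus A$. So \eqref{eq:up} is \eqref{eq:sdpi} with $j=N-n$ and $k=N-s$. For $s=n$, \eqref{eq:up} holds trivially.

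Let $y_S(A)=\E[Z_S\,|\,\sigma B_S=A]$, which is nonnegative because $f$ is non-decreasing. Given $T$, the set $\sigma B_S$ is a uniform $|B_S|$-subset of $T$. Given both sets, $\sigma|_{B_S}$ is a uniform bijection onto $\sigma B_S$. Hence $\E[Z_S|T]=\bar y_S(T)$.

Apply \eqref{eq:up} to $y_S+t$. Since $\phi_t(x)$ differs from $(x+t)\log(x+t)$ by an affine function, we obtain
\begin{align}\label{eq:phit}
\E\phi_t(\bar y_S)\le\kappa_S\,\E\phi_t(y_S)+(1-\kappa_S)\,\phi_t(\E Z_S)\le\kappa_S\,\E\phi_t(Z_S)+(1-\kappa_S)\,\phi_t(\E Z_S),
\end{align}
where the last step is Jensen's inequality. Conditioning \eqref{eq:pointwise} on $T$ gives $0\le f(T)/n\le\sum_Sw_S\bar y_S(T)$, and therefore
\[
\phi_t\big(f(T)/n\big)\le\sum_Sw_S\,\phi_t(\bar y_S(T)).
\]
Taking expectations and using \eqref{eq:phit} proves \eqref{eq:gap} for $g=\phi_t$. Integration against $\rho$ completes the proof.\hfill$\square$

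For Remark~\ref{rem:gap}, let $1<\alpha<2$ and $x>0$. The substitution $t=xv$ gives
\[
\int_0^\infty\phi_t(x)\,t^{\alpha-2}\,dt=x^\alpha\int_0^\infty\phi_v(1)\,v^{\alpha-2}\,dv.
\]
The last integral is positive and finite, since $\phi_v(1)\sim\log(1/v)$ as $v\to0$ and $\phi_v(1)\sim1/(2v)$ as $v\to\infty$. Thus $x^\alpha$ is admissible.

For optimality, let $g=\phi_1$, $|S|=j$, and $C_S=\emptyset$ for all $S$. Take $f(A)=c\,\mathbf 1\{v_0\in A\}$ for a fixed $v_0\in V$. Then $Z=f(T)/n$ and all the $Z_S$ have mean $c/N$. With a common coefficient $\kappa$, \eqref{eq:gap} reads $\Ent(Z+1)\le\kappa\Ent(Z_S+1)$. Dividing by $c$ and letting $c\to\infty$ gives $\log(N/n)\le\kappa\log(N/j)$.

\section{Proofs of Theorems~\ref{thm:LW} and \ref{thm:clique}}\label{app:comb}
Both proofs apply Lemma~\ref{lem:dual} with one stratum $[1:N]$, $n=k$, the family of all $j$-subsets of $[1:k]$, $w_S=1/\binom kj$, $C_S=\emptyset$, and $p_S=p$. By Lemma~\ref{lem:eta},
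\begin{align}\label{eq:Djk}
\Delta=\max_{m\in[k:N]}\bigg\{\frac1p\log\frac{\binom Nj}{\binom mj}-\frac1q\log\frac{\binom Nk}{\binom mk}\bigg\},
\end{align}
and for $k<N$ this is zero if and only if $p/q\ge\eta_N(j,k)$.

\emph{Proof of Theorem~\ref{thm:LW}.} Put $Z=\frac1k\log|P_T|$ and $Z_S=\frac1j\log|P_{\sigma S}|$. Fix $\sigma$, and let $(X_v)_{v\in T}$ be uniform on $P_T$. The weak form of Theorem~\ref{thm:MT} gives
\[
Z=\frac{H(X_T)}k\le\sum_Sw_S\frac{H(X_{\sigma S})}j\le\sum_Sw_SZ_S.
\]
If $p/q\ge\eta_N(j,k)$, then $\Delta=0$, and exponentiating \eqref{eq:dual} gives \eqref{eq:LW}.

Conversely, take $P=[1:t]^{N-1}\times\{0\}$. Then $|P_A|^{1/|A|}$ equals $t$ if $N\notin A$, and is $o(t)$ otherwise. Dividing \eqref{eq:LW} by $t$ and letting $t\to\infty$ gives $(1-k/N)^{1/q}\le(1-j/N)^{1/p}$. This is equivalent to $p/q\ge\eta_N(j,k)$.\hfill$\square$

\emph{Proof of Theorem~\ref{thm:clique}.} By continuity, assume that all weights are positive. Put $Z_S=\log x_{\sigma S}$ and
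\[
Z=\sum_Sw_SZ_S=\binom kj^{-1}\sum_{e\subseteq T}\log x_e,
\]
which depends only on $T$. Take $p=1$ and $q=\theta$ in \eqref{eq:dual}, and substitute \eqref{eq:Djk}. The terms $\log\binom Nj$ and $\frac1\theta\log\binom Nk$ cancel, leaving
\[
\frac1\theta\log\sum_{|A|=k}\prod_{e\subseteq A}x_e^{\theta/\binom kj}\le\log\sum_ex_e+\max_{m\in[k:N]}\bigg\{\frac1\theta\log\binom mk-\log\binom mj\bigg\}.
\]
This is \eqref{eq:clique}. For $x_e=\mathbf 1\{e\subseteq[1:m]\}$, the left side of \eqref{eq:clique} is $\binom mk$ and $\sum_ex_e=\binom mj$, so a maximizing $m$ gives equality. Finally, $m=N$ is a maximizer exactly when $\Delta=0$ in \eqref{eq:Djk}. For $k<N$, this means $\theta\le1/\eta_N(j,k)$.\hfill$\square$

\end{document}
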